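\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\F}{\mathbb F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}

\title{A Sharp Threshold for the Local Recovery of Random Localization Errors in Generic Sensor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inter-agent distances can be used to correct the position estimates of a sensor network when it is not known which estimates are wrong. The existing sparse recovery guarantees for this task concern a linearized model of a rigid network. We treat the nonlinear problem on an arbitrary connected graph in $d\ge2$ dimensions. The positions have a probability density, and agents are faulty independently with probability at most $\alpha$. The errors may be large and correlated, but a faulty estimate may not depend on the exact positions of other agents. For fixed $\alpha<1/d$ and exact distances, we give an algorithm that uses polynomially many real arithmetic operations and, outside an event of vanishing probability, recovers all positions whenever the distances and the correct estimates determine them. For a fixed failure probability per agent, each agent needs only a bounded amount of data and computation. If the positions are independent with bounded densities in a cube, a fixed accuracy is also attained at a noise level that does not depend on the network. For every $\alpha>1/d$, we construct globally rigid networks on which no estimator has either of the last two properties.
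\end{abstract}

\section{INTRODUCTION}
The vehicles in a sensor network usually estimate their positions with onboard equipment, such as satellite receivers, that can fail or be spoofed. Many of them can also measure their distances to a few other vehicles. It is natural to use these distances to find and repair the wrong estimates. Classical network localization does not address this task, because it starts from \textit{anchors} whose positions are known to be correct.

Khan and Hwang \cite{KH} proposed to replace the anchors by the assumption that most estimates are correct. They linearized the measurements and gave conditions under which block sparse optimization recovers the errors of an infinitesimally rigid network. Distributed versions followed in \cite{KH2,Vijay}. For the nonlinear model, the convergence result of \cite{KH} states that if the steps of a sequential convex program tend to zero, then so do the measurement residuals. This leaves open on which networks, and at which fault rates, errors of unrestricted size can be recovered efficiently.

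The difficulty remains even if the faulty agents are identified, because one must then localize them. Localization is NP-hard in the worst case \cite{Saxe,Aspnes}. The reductions use special positions, but efficient methods for generic positions also rely on extra structure: a trilateration ordering \cite{Aspnes}, uniqueness of the solution in all higher dimensions \cite{SoYe}, a random geometric graph \cite{JM}, or a nearly complete or nearly chordal graph \cite{Fomin}. Randomness of the faults offers another route. If the maximum degree is $\Delta$ and the fault rate is below $1/(\Delta-1)$, then the faults form clusters of logarithmic size, a fact familiar from coding theory \cite{KP}. This argument deteriorates as measurements are added, and it does not say how to find the clusters.

In this paper, we show that no structural condition on the graph is needed below the fault rate $1/d$, which is $1/2$ in the plane and $1/3$ in space. We assume that the positions have a density, that faults occur independently with probability at most $\alpha$, and that a faulty estimate does not depend on the exact positions of other agents. The results are as follows.
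\begin{itemize}
\item For fixed $\alpha<1/d$, exact distances and any connected graph, a polynomial number of real arithmetic operations recovers the configuration whenever it is determined by the distances and the correct estimates, outside an event of vanishing probability. For a fixed failure probability per agent, the data and work per agent are bounded (Theorem~\ref{thm:main} and Corollary~\ref{cor:poly}).
\item If the positions are also independent, with bounded densities in a cube, then a given accuracy and confidence at each agent are attained at a noise level independent of the graph, subject to the same determinacy condition (Theorem~\ref{thm:noise}).
\item For $\alpha>1/d$, the bound on the data and the uniform noise tolerance both fail on certain globally rigid networks, even for estimators that are told which agents are faulty (Theorem~\ref{thm:sharp}).
\end{itemize}
To our knowledge, the first result is new even when the correct agents are known. We do not claim that polynomial-time recovery is impossible above $1/d$.

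The algorithm asks each suspected agent for only $d$ reference neighbors. This confines the agent to finitely many positions, as in the sweeps method \cite{Sweeps}, and keeps the search subcritical when $\alpha d<1$. We then show that a uniquely localizable group of agents checks its own references, although these may be false or ambiguous. That step uses the stress arguments of Connelly \cite{Connelly} and of Gortler, Healy and Thurston \cite{GHT}. It also uses the idea of collapsing a connected subgraph, which appears in the work of Tanigawa \cite{Tanigawa} and of Jord\'an and Vill\'anyi \cite{JV}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:rec} proves exact recovery, Section~\ref{sec:noise} treats noise, and Section~\ref{sec:sharp} gives the example showing that $1/d$ is sharp.

\textit{Notation:} For a block vector $p=(p_i)$ and an index set $S$, we write $p_S=(p_i)_{i\in S}$. Norms are Euclidean, and $\cG[S]$ is the subgraph induced by $S$. A vector is \textit{generic over} a field $\F\subset\R$ if its coordinates are algebraically independent over $\F$, and \textit{generic} if this holds for $\F=\mathbb Q$. The dimension $d\geq2$ is fixed, and constants in $O(\cdot)$ may depend on it.

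\section{PROBLEM FORMULATION}\label{sec:model}
\subsection{Sensor Network Model}
The network is a connected simple graph $\cG=(\cV,\cE)$ with $n$ agents. Agent $i$ has position $p_i\in\R^d$, and each edge carries the measurement $y_{ij}=\|p_i-p_j\|$. The graph is \textit{globally rigid} if, for generic $p$, these distances determine $p$ up to an isometry. We do not assume any kind of rigidity or any bound on the degrees.

We count arithmetic operations and comparisons on real numbers. Drawing a uniform random number, reading an entry of a neighbor list and testing adjacency each count as one operation.

\subsection{Position Estimates}
Agent $i$ reports an estimate $\hat p_i$. There is an unknown set $\cD$ of faulty agents, and $\hat p_i=p_i$ for $i\notin\cD$.

\begin{assumption}\label{as:err}
There are a random element $\xi$ and measurable maps $g_i$, all unknown to the algorithm, such that $\hat p_i=g_i(p_i,\cD,\xi)$ for $i\in\cD$. Conditionally on $(\cD,\xi)$, the configuration $p$ has a density on $\R^{dn}$.
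\end{assumption}

\begin{assumption}\label{as:loc}
The events $\{i\in\cD\}$ are independent, and each has probability at most $\alpha$.
\end{assumption}

Assumption~\ref{as:err} covers the uncorrelated and the fully correlated errors simulated in \cite{KH}. It also covers stuck sensors, a common rigid motion of the faulty agents, and an arbitrary distortion of space. Since $\xi$ may contain a copy of $p$ with arbitrarily small Gaussian noise, it allows a coordinated attacker who knows all positions approximately.

For $S\subseteq\cV$, let $\K_S$ be the field of real numbers that are algebraic over the coordinates of $p_j$ and $\hat p_j$, $j\in S$. Assumption~\ref{as:err} implies that, almost surely,
\begin{equation}\label{eq:G}
p_i\text{ is generic over }\K_{\cV\setminus\{i\}}\quad\text{for every }i.
\end{equation}
Indeed, once $\cD$, $\xi$ and the other positions are given, this field is fixed and countable, while $p_i$ has a density. Applying \eqref{eq:G} to one agent at a time shows that $p_S$ is generic over $\K_{\cV\setminus S}$ for every $S$.

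\subsection{Ambiguous Sets}
A set $S\subseteq\cV$ is \textit{ambiguous} if some configuration $q\ne p$ has the same edge lengths as $p$ and agrees with $p$ outside $S$. Supersets of ambiguous sets are ambiguous. Thus, $\cD$ is ambiguous exactly when the distances and the correct estimates fail to determine $p$, even with knowledge of $\cD$. A globally rigid graph has no ambiguous set of fewer than $n-d$ agents, because an isometry that fixes $d+1$ generic points is the identity.

\begin{remark}
Some restriction on the errors is needed if ambiguity of $\cD$ is to be the only obstruction. Let $a$ and $b$ be adjacent to each other, to $d$ common neighbors, and to no one else. Neither $\{a\}$ nor $\{b\}$ is ambiguous. Suppose that $a$ reports its exact mirror image in the hyperplane of the common neighbors. The same data arise if both agents are at their mirror images and only $b$ is faulty.
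\end{remark}

\section{Local Search Problem}\label{sec:alg}
\subsection{Locked Sets}
We first describe a rank test. Let $Y$ be a nonempty connected vertex set in a graph $H$, and let $N$ be the set of its neighbors outside $Y$. Fix a generic $p$. For $z\in(\R^d)^Y$, let $f(z)$ list the halved squared lengths of the edges meeting $Y$, when $Y$ is placed at $z$ and $N$ at $p_N$. Then
\begin{equation}\label{eq:quad}
f(z+x)=f(z)+R(z)x+\tfrac12B(x,x),
\end{equation}
where $R$ is the Jacobian of $f$ and
\[
B(x,x')_{ij}=(x_i-x_j)^\top(x'_i-x'_j),
\]
with $x$ and $x'$ extended by zero on $N$. A \textit{stress} at $z$ is a vector $\omega$ with $\omega^\top R(z)=0$. Define
\[
K(z)=\{x:\ \omega^\top B(x,\cdot)=0\text{ for every stress $\omega$ at }z\}.
\]
We call $Y$ \textit{locked} in $H$ if $R(p_Y)$ is injective and $K(p_Y)=\{0\}$. These are rank conditions on matrices that can be chosen rational in $p$, so they do not depend on which generic $p$ is used. They can be tested, correctly with probability one, by linear algebra at a random configuration.

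\subsection{Runs}
To localize an agent $v$, choose a connected set $\cP\ni v$ of $k$ agents by breadth-first search. We call it the \textit{panel}. A \textit{run} grows a set $\cW$ of visited agents and labels each of them \textit{trusted} or \textit{suspect}. The labels are guesses, and the algorithm will try all of them.

A run starts with $\cW=\cP$ and labels the panel. It then calls $\textsc{Support}(i,d+1)$ for each suspect $i\in\cP$ in turn. The procedure $\textsc{Support}(i,r)$ repeats the following steps while $i$ has fewer than $r$ \textit{supporters} and has a neighbor outside $\cW$.
\begin{enumerate}
\item Add the first such neighbor $j$ to $\cW$ and label it. We call $i$ the parent of $j$.
\item If $j$ is trusted, it becomes a supporter of $i$.
\item If $j$ is suspect, call $\textsc{Support}(j,d)$. If that call succeeds, $j$ becomes a supporter of $i$.
\end{enumerate}
The call \textit{succeeds} if $i$ obtains $r$ supporters. Otherwise it \textit{fails}, and then all neighbors of $i$ belong to $\cW$.

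A completed run partitions $\cW$ into three sets. These are the trusted agents $\cT$, the suspects $\cZ$ outside the panel whose calls succeeded, and the \textit{core} $\cC$ of all remaining suspects. By construction,
\begin{equation}\label{eq:supp}
\text{every supporter belongs to }(\cT\cup\cZ)\setminus\cP.
\end{equation}
The run is \textit{admissible} if fewer than $k/2$ panel agents are suspect and every component of $\cG[\cC]$ is locked in $\cG[\cW]$. It defines the feasibility problem
\[
\textsc{P1:}\quad
\begin{array}{ll}
\text{find}&q\in(\R^d)^{\cW}\\
\text{subject to}&q_i=\hat p_i\quad(i\in\cT),\\
&\|q_i-q_j\|=y_{ij}\quad(ij\text{ an edge of }\cG[\cW]).
\end{array}
\]

\begin{algorithm}[t]
\caption{Local recovery of the position of agent $v$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Panel size $k$ and budget $L$.
\FOR{each completed run with $|\cW|\le L$}
\IF{the run is admissible and P1 has a solution $q$}
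\RETURN $q_v$
\ENDIF
\ENDFOR
\RETURN ``undetermined''
\end{algorithmic}
\end{algorithm}

A run is determined by its sequence of labels. Algorithm~\ref{alg} therefore searches a binary tree of depth at most $L$. It examines at most $2^L$ runs and reads at most $L^22^L$ distances, all within $L$ hops of $v$.

By summing squares, P1 asks for a real zero of one polynomial of degree four in at most $dL$ variables. For such a polynomial in $m$ variables, $2^{O(m)}$ operations suffice to decide whether a real zero exists and to produce one, represented as an algebraic point over the coefficients \cite[Ch.~13]{BPR}. Hence Algorithm~\ref{alg} uses $2^{O(L)}$ operations.

\section{Conditions for Recoverability}\label{sec:rec}
\subsection{Properties of Locked Sets}
The first lemma is a pinned form of the main theorem of \cite{GHT}. Appendix~\ref{app:ght} proves it by their method.

\begin{lemma}\label{lem:ght}
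If $p$ is generic and $Y$ is not locked, then $f(z)=f(p_Y)$ for some $z\ne p_Y$.
\end{lemma}

The next lemma shows that a locked set tests the positions assigned to its neighbors. These positions need not be generic or close to the truth.

\begin{lemma}\label{lem:lock}
Let $p$ be generic and $Y$ be locked. Suppose that $q\in(\R^d)^{Y\cup N}$ gives every edge meeting $Y$ the same length as $p$, and that $p_Y$ is generic over $\F=\mathbb Q(p_N,q_N)$. Then
\begin{equation}\label{eq:cong}
\|q_a-q_b\|=\|p_a-p_b\|\quad\text{for all }a,b\in N.
\end{equation}
If in addition $q_N=p_N$, then $q_Y=p_Y$.
\end{lemma}
\begin{proof}
Let $\tilde f$ be defined like $f$, with $q_N$ in place of $p_N$, so that $f(p_Y)=\tilde f(q_Y)$. Since $R(p_Y)$ is injective, $\F(f(p_Y))$ has transcendence degree $d|Y|$ over $\F$. This field is contained in $\F(q_Y)$, which has $d|Y|$ generators. Thus $q_Y$ is algebraic over $\F(f(p_Y))$, and hence over $\F(p_Y)$.

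The partial derivatives with respect to the coordinates of $p_Y$ therefore extend to derivations of $\F(p_Y,q_Y)$. Applying them to $f(p_Y)=\tilde f(q_Y)$ gives $R(p_Y)=\tilde R(q_Y)J$, where $\tilde R$ is the Jacobian of $\tilde f$ and $J$ is square. As $R(p_Y)$ is injective, $J$ is invertible. Every stress $\omega$ at $p_Y$ consequently annihilates $\tilde R(q_Y)$, that is,
\begin{equation}\label{eq:equil}
\sum_{j\sim i}\omega_{ij}(q_i-q_j)=0\quad\text{for all }i\in Y.
\end{equation}
Let $\omega$ range over a basis with entries in $\F(p_Y)$. Then \eqref{eq:equil} is a linear system for $q_Y$ over $\F(p_Y)$, and its solution is unique because $K(p_Y)=\{0\}$. If $q_N=p_N$, this solution is $p_Y$, which proves the last claim.

In general, it follows that $q_Y=\phi(p_Y)$ for a rational map $\phi$ with coefficients in $\F$. Since $p_Y$ is generic over $\F$, the identity $\tilde f(\phi(z))=f(z)$ holds on the dense set of real $z$ where $\phi$ is defined. Take distinct $a,b\in N$ and a path from $a$ to $b$ whose interior is nonempty and lies in $Y$. Within the dense set, let all blocks of $z$ tend to $p_a$. The length of the last edge of the path tends to $\|p_a-p_b\|$, and the other lengths tend to zero. The path has the same edge lengths in the placement $(\phi(z),q_N)$, where its ends stay at $q_a$ and $q_b$. The triangle inequality gives \eqref{eq:cong}.
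\end{proof}

\subsection{Correctness of the Search}
We will use the following fact. If $p_i$ is generic over a field containing the coordinates of $p_u$ and $q_u$, then
\begin{equation}\label{eq:bis}
\|q_u-p_i\|=\|p_u-p_i\|\ \Longrightarrow\ q_u=p_u.
\end{equation}
Otherwise $p_i$ would lie on the bisecting hyperplane of $p_u$ and $q_u$, which is defined over that field.

\begin{lemma}\label{lem:sound}
Consider an admissible run, and suppose that \eqref{eq:G} holds with $\cW$ in place of $\cV$. If $\hat p_i=p_i$ for at least one trusted panel agent $i$, then every solution of P1 satisfies $q_{\cP}=p_{\cP}$.
\end{lemma}
\begin{proof}
For $u\in\cT\cup\cZ$, let $S(u)$ consist of $u$, its supporters, their supporters, and so on. We first show by induction that
\begin{equation}\label{eq:alg}
q_u\in\K_{S(u)}^d.
\end{equation}
This is clear for $u\in\cT$. Let $u\in\cZ$, let $j$ range over its $d$ supporters, and put $\K=\K_{S(u)\setminus\{u\}}$. By induction, $q_j\in\K^d$. If the $q_j$ were affinely dependent, there would be a nonzero $\lambda\in\K^d$ with $\sum_j\lambda_j=0$ and $\sum_j\lambda_jq_j=0$. Combining the squared distance equations at $u$ with these weights gives
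\[
\sum_j\lambda_j\|q_j\|^2=\sum_j\lambda_j\|p_j\|^2-2p_u^\top\sum_j\lambda_jp_j.
\]
The $p_j$ are affinely independent, so this is a nontrivial linear equation for $p_u$ over $\K$, contrary to \eqref{eq:G}. The $q_j$ are therefore affinely independent. The distance equations then place $q_u$ on the intersection of a line and a sphere, both defined over $\K_{S(u)}$. This proves \eqref{eq:alg}.

Let $Y$ be a component of the core, with neighbor set $N\subseteq\cT\cup\cZ$ in $\cG[\cW]$. By \eqref{eq:supp} and \eqref{eq:alg}, the coordinates of $p_N$ and $q_N$ lie in $\K_{\cW\setminus\cC}$, over which $p_Y$ is generic. Hence Lemma~\ref{lem:lock} applies to $Y$.

Now let $i$ be any trusted panel agent with $q_i=p_i$. For every other $u\in\cT\cup\cZ$, \eqref{eq:supp} gives $i\notin S(u)$, so \eqref{eq:bis} applies to $i$ and $u$. This has two consequences.
\begin{itemize}
\item Every trusted neighbor $u$ of $i$ satisfies $q_u=p_u$.
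\item If $i$ is a neighbor of a core component $Y$, then \eqref{eq:cong} and \eqref{eq:bis} give $q_N=p_N$, and Lemma~\ref{lem:lock} gives $q_Y=p_Y$.
\end{itemize}
The panel is connected and lies in $\cT\cup\cC$. Starting from the agent in the hypothesis, these two rules therefore reach every panel agent.
\end{proof}

The \textit{true run} is the run that labels an agent suspect exactly when it is faulty.

\begin{lemma}\label{lem:true}
Let $p$ be generic. In the true run, the following hold.
\begin{enumerate}
\item A core component that is not locked in $\cG[\cW]$ is ambiguous in $\cG$.
\item At any time, if $t$ agents outside the panel have been labeled and $s_t$ of them are faulty, then
\begin{equation}\label{eq:count}
t\le d\,s_t+(d+1)|\cD\cap\cP|.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
If $Y$ is not locked, Lemma~\ref{lem:ght} gives $q\ne p$ that agrees with $p$ outside $Y$ and preserves the edge lengths of $\cG[\cW]$. A core agent whose call succeeded has $d+1$ supporters outside the core. Their positions are affinely independent and unchanged, so this agent does not move. Every agent that moves has therefore failed, and has all its neighbors in $\cW$. Thus $q$ preserves every edge length of $\cG$.

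For the second claim, consider the $t$ labeled agents. Charge an agent to itself if its call has failed, and to its parent otherwise. Only suspects receive charges. A suspect with quota $r$ is charged for its supporters and for at most one further agent, namely itself if it has failed, or the child it is currently examining. In both cases it has at most $r-1$ supporters. It thus receives at most $r$ charges, which gives \eqref{eq:count}.
\end{proof}

\subsection{Recovery Below the Threshold}
\begin{theorem}\label{thm:main}
Let $\cG$ be any connected graph, with exact distances. Suppose that Assumptions~\ref{as:err} and~\ref{as:loc} hold with $\beta=1/d-\alpha>0$. Let $1\le k\le n$ and $L=k+\lceil3k/\beta\rceil$. For each agent $v$, Algorithm~\ref{alg} uses $2^{O(L)}$ operations, and with probability at least $1-2e^{-2\beta^2k}$ one of the following occurs:
\begin{enumerate}
\item it returns $p_v$;
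\item it returns ``undetermined'', and $\cD$ contains an ambiguous set of at most $L$ agents, all within $L$ hops of $v$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $A$ be the event that $|\cD\cap\cP|<k/2$ and that the true run visits at most $L$ agents. Suppose that $A$ and \eqref{eq:G} hold. Every admissible run then trusts a panel agent that is not faulty, so by Lemma~\ref{lem:sound} any returned position equals $p_v$. If the true run is admissible, then $p_{\cW}$ solves its problem P1, and a position is returned. Otherwise one of its core components is not locked, and Lemma~\ref{lem:true} supplies the ambiguous subset of $\cD$.

It remains to bound the probability that $A$ fails. Since $1/2-\alpha\ge\beta$, Hoeffding's inequality gives
\[
\Pr(|\cD\cap\cP|\ge k/2)\le e^{-2\beta^2k}.
\]
Put $t=\lceil3k/\beta\rceil$. If the true run visits more than $L$ agents, then \eqref{eq:count} gives
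\[
s_t\ge t/d-3k/2\ge(\alpha+\beta/2)t.
\]
Each agent is selected using only the graph and the labels of previously visited agents. Given those labels, it is faulty with probability at most $\alpha$. If the run stops early, pad its sequence of labels with trusted ones. Then $s_t$ is stochastically dominated by a binomial variable with parameters $t$ and $\alpha$. The probability of the last display is at most $e^{-\beta^2t/2}\le e^{-3\beta k/2}\le e^{-2\beta^2k}$, because $\beta\le1/2$.
\end{proof}

For a fixed failure probability, $k$ and $L$ do not depend on the graph, and running the algorithm at all agents takes $O(n)$ operations. Taking $k=\lceil\beta^{-2}\ln n\rceil$ and a union bound instead gives recovery of the whole network.

\begin{corollary}\label{cor:poly}
Under the hypotheses of Theorem~\ref{thm:main} and for sufficiently large $n$, there is an algorithm using $n^{O(\beta^{-3})}$ operations such that
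\[
\Pr(\cD\text{ is not ambiguous and $p$ is not recovered})\le 2/n.
\]
If $\cG$ is globally rigid, it recovers $p$ with probability at least $1-2/n$.
\end{corollary}

The same search handles faults at arbitrary locations, without enumerating the $\binom ns$ possible supports of $s$ errors.

\begin{corollary}
Suppose that the distances are exact, Assumption~\ref{as:err} holds, and $|\cD|\le s<n/2$ for a given $s$. Almost surely, if $\cD$ is not ambiguous, then $p$ is recovered in $2^{O(s)}n$ operations.
\end{corollary}
\begin{proof}
Take $k=2s+1$ and $L=k+(d+1)s$. By \eqref{eq:count}, the event $A$ in the proof of Theorem~\ref{thm:main} always occurs.
\end{proof}

\section{Robustness Guarantees}\label{sec:noise}
We now allow measurement noise and imperfect estimates:
\begin{equation}\label{eq:noise}
\begin{aligned}
\big|y_{ij}-\|p_i-p_j\|\big|&\le\eta&&(ij\in\cE),\\
\|\hat p_i-p_i\|&\le\eta&&(i\notin\cD).
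\end{aligned}
\end{equation}
These perturbations may be chosen with full knowledge of $p$ and $\cD$. The estimates of faulty agents still obey Assumption~\ref{as:err}.

Let $Q=[0,1]^d$. The \textit{relaxed algorithm} first projects all estimates onto $Q$. It then follows Algorithm~\ref{alg}, but seeks $q\in Q^{\cW}$ satisfying each constraint of P1 to within $\eta$. The error bound of \cite{KH} involves the smallest nonzero singular value of the rigidity matrix of the whole network. The following bound concerns one agent and holds in probability, but it involves no such quantity.

\begin{theorem}\label{thm:noise}
Let $\alpha<1/d$, $M\ge1$ and $\delta>0$. There are $k$, $L$ and $\eta>0$, depending only on $(d,\alpha,M,\delta)$, with the following property. Let $\cG$ be any connected graph with $n\ge k$, and let Assumptions~\ref{as:err} and~\ref{as:loc} and \eqref{eq:noise} hold. Suppose that, given $(\cD,\xi)$, the positions are independent and have densities at most $M$ supported in $Q$. Then, for each $v$, with probability at least $1-\delta$, either the relaxed algorithm returns a point within $\delta$ of $p_v$, or the second alternative of Theorem~\ref{thm:main} occurs.
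\end{theorem}
\begin{proof}
Choose $k$ and $L$ so that the event $A$ in the proof of Theorem~\ref{thm:main} has probability at least $1-\delta/2$. On $A$, the true run is admissible and feasible unless $\cD$ contains an ambiguous set as described there. It remains to control inaccurate outputs.

Let $\bar p_i=p_i$ for $i\notin\cD$, and let $\bar p_i$ be the projected estimate for $i\in\cD$. A relaxed solution satisfies, to within $2\eta$, the problem P1 formed from $\bar p$ and the exact distances. For a fixed admissible run, let $\cB_\eta\subseteq(Q\times Q)^{\cW}$ consist of the pairs $(p,\bar p)$ such that
\begin{itemize}
\item $\bar p_i=p_i$ for some trusted panel agent $i$, and
\item some $q\in Q^{\cW}$ with $\|q_v-p_v\|\ge\delta$ satisfies that problem to within $2\eta$.
\end{itemize}
These sets are compact and decrease to $\cB_0$ as $\eta\downarrow0$.

Let $\mathcal M$ be the set of products $\bigotimes_{i\in\cW}\mu_i$, where each $\mu_i$ is a probability measure on $Q\times Q$ whose first marginal has density at most $M$. This set is weakly compact, and it contains the conditional law of $(p_{\cW},\bar p_{\cW})$ given $(\cD,\xi)$. Under any $\mu\in\mathcal M$, each $p_i$ has a density and is independent of the other pairs. Hence \eqref{eq:G} holds on $\cW$ almost surely, with $\bar p$ in place of $\hat p$. Lemma~\ref{lem:sound} gives $\mu(\cB_0)=0$.

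Since $\cB_\eta$ is closed, the sets
\[
\{\mu\in\mathcal M:\ \mu(\cB_\eta)<2^{-L-1}\delta\}
\]
are open. They increase to $\mathcal M$ as $\eta\downarrow0$, so by compactness one of them equals $\mathcal M$. Up to renaming agents, there are finitely many graphs $\cG[\cW]$ with $|\cW|\le L$ and finitely many runs on them. One $\eta>0$ therefore works for all of them. A union bound over the at most $2^L$ runs examined at $v$ bounds the probability of an inaccurate output on $A$ by $\delta/2$.
\end{proof}

\section{An Example Above the Threshold}\label{sec:sharp}
Let $\cG_h$ consist of a complete $d$-ary tree of depth $2h$ with root $v$, an additional agent $o$ adjacent to $v$, and a clique on $o$ and the leaves. We regard $o$ as the parent of $v$. The graph has $n=\Theta(d^{2h})$ agents.

This graph is globally rigid. To see this, let $q$ have the same edge lengths as a generic $p$. After an isometry, $q=p$ on the clique. The proof of \eqref{eq:alg}, with children as supporters, shows that $q_u$ is algebraic over the positions in the subtree rooted at $u$. Applying \eqref{eq:bis} downward from $o$ gives $q=p$. For large $h$, the second alternative of Theorem~\ref{thm:main} is therefore impossible on $\cG_h$.

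\begin{theorem}\label{thm:sharp}
Let $1/d<\alpha<1$. Suppose that agents are faulty with probability $\alpha$, independently of each other and of $p$, and that faulty agents report the origin. There are $M,\delta,c>0$ such that, for all large $h$, the agents of $\cG_h$ can be given independent positions with densities at most $M$ in $Q$ for which the following hold. They hold for every estimator of $p_v$, even one that knows $\cD$ and the densities.
\begin{enumerate}
\item For some noise satisfying \eqref{eq:noise} with $\eta=n^{-c}$, the error exceeds $\delta$ with probability greater than $\delta$.
\item The same is true without noise if the estimator uses only data within $c\ln n$ hops of $v$.
\item Without noise, an estimator that reads at most $n^c$ distances, possibly adaptively, fails to return $p_v$ with probability greater than $\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. When $\alpha d>1$, two long paths of faulty agents leave $v$ with probability bounded away from zero. We place the agents so that a motion of $v$ can be absorbed along such paths with geometrically decreasing amplitude.

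\section{Conclusions}
For generic positions and independent faults satisfying Assumption~\ref{as:err}, the rate $1/d$ is the threshold for recovery that is local and stable uniformly over all networks. Below it, with high probability, the only obstruction to exact recovery in polynomially many real operations is that the distances and the correct estimates do not determine the positions.

The exponent in Corollary~\ref{cor:poly} is large near the threshold, and the noise level in Theorem~\ref{thm:noise} is not explicit. Practical versions of both remain to be found. We also leave open the behavior at $\alpha=1/d$, the computational complexity above it, and the threshold against an attacker who knows all positions exactly.

\appendices
\section{Proof of Lemma \ref{lem:ght}}\label{app:ght}
Since $p$ is generic, the rank of $R(z)$ and the dimension of $K(z)$ are constant near $p_Y$. Write $R=R(p_Y)$ and $K=K(p_Y)$. If $R$ is not injective, the constant rank theorem gives a curve of solutions. Assume therefore that $R$ is injective and $K\ne\{0\}$.

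For $x\in K$, the vector $B(x,x)$ is orthogonal to all stresses. Hence $B(x,x)=R\,b(x)$ for a unique $b(x)$, which is a homogeneous quadratic function of $x$. We claim that $b(x)\in K$. Let $\omega$ be a stress at $p_Y$. Extend $\omega$ and $x$ smoothly to stresses $\omega(z)$ and vectors $x(z)\in K(z)$. Differentiating their defining equations at $p_Y$ in an arbitrary direction $u$ gives
\begin{align*}
\dot\omega^\top R+\omega^\top B(u,\cdot)&=0,\\
\dot\omega^\top B(x,\cdot)+\omega^\top B(\dot x,\cdot)&=0.
\end{align*}
Evaluate the second identity at $x$. Since $B$ is symmetric and $x\in K$, we get $\dot\omega^\top B(x,x)=0$. Evaluating the first identity at $b(x)$ now gives $\omega^\top B(u,b(x))=0$, which proves the claim.

Thus $\Psi(x)=x+b(x)/2$ maps $K$ to itself, and \eqref{eq:quad} becomes
\[
f(p_Y+x)=f(p_Y)+R\,\Psi(x),\qquad x\in K.
\]
If $b(x)=0$, then $x_i=x_j$ on every edge, so $Rx=0$ and $x=0$. Hence $\|b(x)\|$ grows quadratically and $\Psi$ is proper. It is not surjective, because $f$ takes values in the nonnegative orthant, which contains no line. Its topological degree is therefore zero. On the other hand, $\Psi(0)=0$ and the derivative of $\Psi$ at $0$ is the identity. If $0$ were the only zero, the degree would be one. So $\Psi(x)=0$ for some $x\ne0$, and we take $z=p_Y+x$. \hfill$\square$

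\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
Throughout, $C$ denotes constants independent of $h$.

\textit{Positions.} Take noncollinear points $c_0,c_1,c_2$ in the interior of $Q$, and vectors $a_1,\dots,a_d$ that are jointly generic over their coordinates. An agent at depth $j$ that is the $i$th child of its parent has nominal position $c_{j\bmod3}+\varepsilon a_i$. Treat $v$ and $o$ as first children at depths $0$ and $-1$.

At a non-leaf tree vertex, let $e_0$ be the vector to its parent and $e_1,\dots,e_d$ the vectors to its children. As $\varepsilon\to0$, all child vectors have a common limit, which is not parallel to the limit of $e_0$. Subtracting one child vector from the others shows that $|\det(e_1,\dots,e_d)|=\Theta(\varepsilon^{d-1})$. If any $e_i$ is replaced by $e_0$, the same operation gives order $\varepsilon^{d-2}$. By Cramer's rule,
\begin{equation}\label{eq:w}
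e_0=\sum_{i=1}^dw_ie_i,\qquad|w_i|=\Theta(1/\varepsilon).
\end{equation}
Only finitely many local arrangements occur. We can thus fix $\varepsilon$ and then $\rho>0$, independently of $h$, with the following property. The closed balls of radius $2\rho$ about the nominal positions lie in $Q$, and for all positions in these balls the child vectors are independent and $|w_i|\ge2$. Any $d$ of the vectors $e_0,\dots,e_d$ are then independent. Give each agent an independent displacement from its nominal position, with a fixed smooth density supported in the ball of radius $\rho$. Denote the resulting density of $p$ by $\mu=\prod_u\mu_u$.

\textit{Faulty paths.} The descendants of a faulty agent that are reached through faulty agents form a branching process with binomial offspring of mean $\alpha d>1$. By the second moment method, there is $\theta>0$ such that the following event $F$ has probability at least $\theta$ for every $h$: through each of the first two children of $v$ there are at least $\theta(\alpha d)^h$ downward paths $v=u_0,u_1,\dots,u_h$ of faulty agents. Fix $\cD$ in $F$ and choose one such path through each of the two children. Extend each path by the first child $u_{h+1}$ of $u_h$, and call $u_hu_{h+1}$ its \textit{terminal edge}.

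\textit{A motion.} We define a vector field $X$ on the product of the balls of radius $2\rho$. Let $X_v$ be a smoothly chosen unit vector orthogonal to the $d-1$ edges at $v$ that are not on the paths. Taking $\rho$ small enough at the outset, we may assume that $X_v$ stays within $1/2$ of a constant unit vector. On each path, for $1\le j\le h$, let $X_{u_j}$ be the unique vector that is orthogonal to the $d-1$ edges at $u_j$ off the path and satisfies
\[
(p_{u_j}-p_{u_{j-1}})^\top(X_{u_j}-X_{u_{j-1}})=0.
\]
Set $X_u=0$ at all other agents. The flow $\varphi_\tau$ of $X$ moves only faulty agents and preserves all lengths except those of the two terminal edges.

Put $\sigma_j=(p_{u_{j+1}}-p_{u_j})^\top X_{u_j}$. Multiplying \eqref{eq:w} at $u_j$ by $X_{u_j}$ gives $-\sigma_{j-1}=w_i\sigma_j$ for the appropriate $i$. Hence $|\sigma_j|\le C2^{-j}$. Since the child vectors are uniformly independent, also $\|X_{u_j}\|\le C2^{-j}$.

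Moreover, $X_{u_j}=A_jX_{u_{j-1}}$, where the matrix $A_j$ has bounded derivatives and depends only on the positions of $u_j$ and of its neighbors other than $u_{j+1}$. In particular, $X_{u_{j-1}}$ does not depend on $p_{u_j}$. It follows that $\|\partial X_{u_j}/\partial p_{u_j}\|\le C2^{-j}$. Summing over the two paths,
\[
\int|\operatorname{div}(\mu X)|\le\sup|\operatorname{div}X|+\sum_u\sup\|X_u\|\int\|\nabla\mu_u\|\le C.
\]
By the continuity equation, the laws of $p$ and $\varphi_\tau(p)$ differ by at most $C\tau$ in total variation. Fix $t>0$, independent of $h$, so that this distance is at most $1/2$ for $\tau\le t$ and the flow from the support of $\mu$ stays in the larger balls. For $0\le\tau\le t$ we have
\begin{equation}\label{eq:move}
\|\varphi_\tau(p)_v-p_v\|\ge\tau/2,
\end{equation}
while the terminal lengths change by at most $C2^{-h}$.

Choose $0<\delta<\min(t,\theta)/4$. Choose $c>0$ so that, for large $h$, we have $C2^{-h}\le n^{-c}$, $c\ln n<h-1$ and $n^c<\theta(\alpha d)^h$. For a randomized estimator, the inequalities below are applied for each value of its internal randomness and then averaged.

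\textit{Claims 1 and 2.} For each $\cD$ in $F$, fix one pair of paths. Consider two noise rules. The first adds no noise. The second supplies the distances of $\varphi_t(p)$ on $F$, and adds no noise otherwise. Both satisfy \eqref{eq:noise}. Given $\cD$ in $F$, let $S$ be the set of configurations on whose exact data the estimator has error at most $\delta$. Under the first rule it fails when $p\notin S$. Under the second it fails when $\varphi_t(p)\in S$, by \eqref{eq:move}. The two conditional failure probabilities sum to at least
\[
\Pr(p\notin S)+\Pr(\varphi_t(p)\in S)\ge1/2.
\]
After averaging over $\cD$, one rule has failure probability at least $\theta/4>\delta$. This proves the first claim. The ends of the terminal edges are at least $h$ hops from $v$, also by way of $o$. An estimator as in the second claim therefore receives the same data under both rules, which proves that claim.

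\textit{Claim 3.} Fix $\cD$ in $F$. An estimator that reads at most $n^c$ distances leaves both terminal edges unread for some pair of paths. For a given pair, let $S'$ be the set of $p$ in the support of $\mu$ for which this happens and the output equals $p_v$. For $p\in S'$, the estimator behaves identically on every $\varphi_\tau(p)$ with $0<\tau\le t$. By \eqref{eq:move}, none of these configurations belongs to $S'$. The sets $\varphi_\tau(S')$, $0\le\tau\le t$, are therefore pairwise disjoint. Uncountably many disjoint sets cannot all have positive Lebesgue measure, and each $\varphi_\tau$ is a diffeomorphism, so $S'$ is null. There are finitely many pairs of paths. Hence the estimator fails almost surely on $F$, which has probability at least $\theta>\delta$. \hfill$\square$

\end{document}
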